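# Equivariant Tensor Recursions of Fixed Order Cannot Predict the Lasso's Classification Error under Generic Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a ridge classifier on a large Gaussian mixture can be computed from the mean and the covariance by matrix algebra. Tiomoko et al. (2022) proposed a recursion of the same kind for the Lasso, with an extension to generic covariances. We show that no recursion of this kind can handle generic covariances. We allow any deterministic computation built from entrywise maps and symmetric aggregations of arrays with at most $k$ feature indices, with any number of iterations.

For every $k$ and $\delta$, we construct two Gaussian mixtures on which all such computations agree. On the first, the Lasso has error at most $\delta$ over a whole range of regularization parameters. On the second, its error is at least $1/2-\delta$ for all of them. The ratio of dimension to sample size, the norm of the mean and the condition number are large constants depending on $k$ and $\delta$.

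A positive gap persists for covariances arbitrarily close to the identity, at all ratios and regularization parameters outside discrete sets. Conversely, when the constants are held fixed, mixtures that agree to an order $k\to\infty$, however slowly, have asymptotically the same Lasso error.

## 1. Introduction

**The Lasso classifier.** A simple way to obtain a sparse linear classifier is to regress the labels on the features under an $\ell_1$ penalty. When the dimension $p$ is comparable to the sample size $n$, its error on a Gaussian mixture concentrates around a function of the class means and the covariance. We ask how explicit this function can be.

**On deterministic predictions of its error.** Tiomoko et al. (2022) derive from iterative soft-thresholding a deterministic recursion for the mean and covariance of the Lasso weights, and use it in place of cross-validation. Their main theorem concerns identity covariance, and their appendix treats generic covariances. The recursion uses matrix products, inverses, traces, and Gaussian integrals over one or two coordinates. One might hope that any inaccuracy could be repaired by further correction terms, or by tracking triples or quadruples of coordinates. We prove that no repair of bounded order exists.

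**State of the art.** With a ridge penalty, matrix formulas are available for general covariances (Dobriban & Wager, 2018; Mai & Liao, 2019). With an $\ell_1$ penalty, scalar equations suffice for i.i.d. features (Bayati & Montanari, 2012). For correlated features, the exact characterizations involve the expectation of a $p$-dimensional Lasso problem driven by a Gaussian vector. This holds in regression (Celentano et al., 2023; Huang, 2021), for Gaussian mixtures (Loureiro et al., 2021), and for non-Gaussian data (Zhang et al., 2026). Maleki et al. (2026, Section 4.5.1) raise this loss of low-dimensional structure when discussing future directions. We know of no earlier result showing that the expectation cannot be replaced by matrix or tensor algebra.

**Our contributions.** We define *statistics of order $k$*, a class that contains the matrix recursions above when $k=3$.

- For each $k$, two mixtures with the same statistics of order $k$ can have Lasso errors near $0$ and near $1/2$, even after optimal tuning (Theorem 1). The constants of the model depend on $k$ and on the accuracy.
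- For each $k$, exact prediction already fails arbitrarily near the identity covariance, for all limits of $p/n$ outside a discrete set (Theorem 2). For $k=3$, the example consists of explicit $16\times16$ blocks.
- With the constants of the model fixed, agreement to any order $k\to\infty$ forces the same asymptotic error (Theorem 3).

**Outline of the paper.** Section 2 defines the model and the class of predictions. Section 3 gives the construction and the theorems. Section 4 draws the consequence for model selection. Complete proofs are in the appendix.

**Related work.** Our class of computations is a version of the tensor languages associated with the Weisfeiler–Leman hierarchy (Geerts & Reutter, 2022). The parity gadget is that of Cai, Fürer and Immerman (1992), and the indistinguishability proof is a strategy in Hella's (1996) bijective game. That random inputs can overcome this hierarchy is known for graph neural networks (Abboud et al., 2021). What we add is that the gadget changes the expected maximum of a Gaussian process, and that the Lasso can turn this difference into success or failure.

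Our probabilistic tools are Gordon's inequalities. Proposition 1 is a variant of the known characterizations above, proved in the form we need. Kelner et al. (2021) construct covariances on which preconditioned Lasso programs fail, whereas our question is whether failure can be predicted.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, and $[p]=\{1,\dots,p\}$. The upper tail of $\mathcal N(0,1)$ is $Q$. "With high probability" means with probability tending to one as $n\to\infty$.

## 2. Model and Assumptions

### 2.1. Lasso Classification in Large Dimensions

A *problem* is a triple $\mathcal P=(n,\mu,\Sigma)$ with $\mu\in\mathbb R^p$ and $\Sigma\succ0$. Given labels $y\in\{\pm1\}^n$, the columns $x_i\sim\mathcal N(y_i\mu,\Sigma)$ of $X\in\mathbb R^{p\times n}$ are independent. For $\Lambda>0$, a Lasso solution is
$$
\omega^\star\in\arg\min_\omega\ \tfrac12\|y-X^\top\omega\|^2+\Lambda\sqrt n\,\|\omega\|_1 .
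$$
The rule $x\mapsto\operatorname{sign}(\omega^\top x)$ has test error
$$
\varepsilon(\omega)=Q\big(\mu^\top\omega/\|\Sigma^{1/2}\omega\|\big),\qquad \varepsilon(0)=1/2 .
$$

**Assumption 1 (Growth rate).** As $n\to\infty$, $p/n\to c_0\in(0,\infty)$.

**Assumption 2 (Bounded statistics).** The norms $\|\mu\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded in $n$.

A sequence of problems satisfying both is called *regular*. By Gaussian concentration, regular sequences satisfy the generic-covariance assumptions of Tiomoko et al. (2022, Appendix A).

### 2.2. Predictions of Order $k$

An *array of order $k$* is a rule assigning to each problem a function $T:[p]^k\to\mathbb R$. For $k\ge3$, let $\mathcal T_k$ be the smallest class of arrays that contains
$$
n,\qquad 1\{i_1=i_2\},\qquad \mu_{i_1},\qquad \Sigma_{i_1i_2}
\tag{1}
$$
and is closed under the following operations.

- **Entrywise maps:** $F(T_1,T_2,\dots)$, for any real function $F$ of finitely or countably many arguments.
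- **Reindexing:** $T(i_{\tau(1)},\dots,i_{\tau(k)})$, for any $\tau:[k]\to[k]$.
- **Aggregation:** any symmetric function, such as the sum or the maximum, of the values $T(i_1,\dots,i_{k-1},j)$, $j\in[p]$.

A *statistic of order $k$* is an array in $\mathcal T_k$ that does not depend on its indices. Two problems with the same $n$ and $p$ are *$k$-equivalent* if all statistics of order $k$ agree on them. Equivalence at one order implies equivalence at all lower orders.

Order three already includes matrix products, diagonals and traces. It includes limits of iterations, stopping rules and grid searches, because entrywise maps may have countably many arguments. It includes inverses, because $U^{-1}=c\sum_{j\ge0}(I-cU^\top U)^jU^\top$ with $c=1/\operatorname{tr}U^\top U$. Finally, if $v$ is Gaussian and $S$ acts entrywise, the $(i,j)$ entry of $\mathbb E[S(v)S(v)^\top]$ depends only on the means and covariances of $v_i,v_j$.

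Hence both versions of the recursion of Tiomoko et al. return statistics of order three, when started at zero with any fixed step size and given the true $\mu$ and $\Sigma$.

## 3. Main Results and Proof Sketch

### 3.1. Outline of the Construction

**A parity gadget.** Fix an even integer $\ell\ge k+1$. In the complete graph on $[\ell]$, let $E(v)$ be the set of edges at $v$. For a *type* $t\in\{0,1\}$, put $c^t_1=(-1)^t$ and $c^t_v=1$ for $v\ne1$. The set
$$
\mathcal A^t=\Big\{(v,s):\ v\in[\ell],\ s\in\{\pm1\}^{E(v)},\ \prod_{e\in E(v)}s_e=c^t_v\Big\}
$$
has $m=\ell2^{\ell-2}$ elements. With independent standard Gaussians $z_e$ on the edges, define
$$
\xi_{v,s}=\frac1{\sqrt{\ell-1}}\sum_{e\in E(v)}s_ez_e,\qquad
Y^t=\max_{(v,s)\in\mathcal A^t}\xi_{v,s},\qquad \vartheta_t=\mathbb EY^t .
$$

**Lemma 1.** $0<\vartheta_0<\vartheta_1$.

**Blocks.** Take an integer $R\ge1$ and $\rho=(\rho_0,\rho_1,\rho_2)\in(0,\infty)^3$. Let $\Gamma^t$ be the covariance matrix of
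$$
g_j=\sqrt{\rho_0}\,z'_j+\sqrt{\rho_1}\,z_0+\sqrt{\rho_2/R}\,\big(\xi^{(1)}_{j_1}+\dots+\xi^{(R)}_{j_R}\big),\qquad j\in(\mathcal A^t)^R .
\tag{2}
$$
Here the *factors* $\xi^{(1)},\dots,\xi^{(R)}$ are copies of $\xi$, the variables $z_0,z'_j$ are standard Gaussians, and all are independent.

**The two problems.** For $\beta,M>0$, let $B=\lceil\beta n\rceil$ and
$$
\Sigma=\operatorname{diag}\big(I_B\otimes\Gamma^0,\ I_B\otimes\Gamma^1\big).
$$
Let $\mu^t$ equal $M/\sqrt n$ on the coordinates of the blocks of type $t$, and zero elsewhere. The sequences $\mathcal P^t_n=(n,\mu^t,\Sigma)$ are regular, with $c_0=2\beta m^R$. They differ only in which half of the features carries the signal.

**Lemma 2.** For all values of the parameters, $\mathcal P^0_n$ and $\mathcal P^1_n$ are $k$-equivalent.

**Why the Lasso separates them.** The Lasso selects the features most correlated with its residual. For the parameters used in Theorem 1, the expected maximum of (2) is larger for type 1 than for type 0 by order $\sqrt R$, while its fluctuations stay bounded. If $M\ll\sqrt R$, few blocks of type 0 are selected, whichever type carries the signal. We prove this uniformly over all residual vectors. We then choose $M$ large enough for the Lasso to succeed when the signal is on type 1.

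### 3.2. Main Results

**Theorem 1 (Maximal gap).** Fix $k\ge3$ and $\delta\in(0,1/4)$. There are regular sequences $\mathcal P^0_n,\mathcal P^1_n$, sharing one covariance and $k$-equivalent for every $n$, for which the following hold with high probability.

1. On $\mathcal P^1_n$, every Lasso solution for every $\Lambda\in(0,1/\delta]$ has $\varepsilon(\omega^\star)\le\delta$.
2. On $\mathcal P^0_n$, every Lasso solution for every $\Lambda>0$ has $|\varepsilon(\omega^\star)-1/2|\le\delta$.

The second conclusion holds simultaneously for all stationary points of all objectives $F(X^\top\omega)+\lambda\|\omega\|_1$, with $\lambda>0$ and $F:\mathbb R^n\to\mathbb R$ convex or differentiable.

In our proof of Theorem 1, $c_0$ is at least doubly exponential in $k$. The next theorem shows that the obstruction itself needs neither a large ratio nor strong correlations. A subset of $(0,\infty)$ is called *discrete* if it has no accumulation point there.

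**Theorem 2 (A gap near the identity).** Fix $k\ge3$. For every $c_0$ outside a discrete set and every $\delta>0$, there are $k$-equivalent regular sequences with ratio $c_0$ and a common covariance satisfying $\|\Sigma-I\|\le\delta$, with the following property. For every $\Lambda$ outside a discrete set, their Lasso errors converge in probability to different limits.

**Theorem 3 (Any unbounded order suffices).** Suppose that two regular sequences are $k_n$-equivalent, with $k_n\to\infty$. Then, for each fixed $\Lambda>0$, the difference of their Lasso errors tends to zero in probability.

### 3.3. Main Insights

**The contrast with ridge.** Problems that are 3-equivalent share all the numbers $\operatorname{tr}\Sigma^j$ and $\mu^\top\Sigma^j\mu$, so an orthogonal map carries one to the other. Ridge regression, $\ell_2$-regularized logistic regression and the usual SVM therefore each have the same error distribution on the two problems of Theorem 1.

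**The smallest example.** Theorem 2 uses $R=1$. For $k=3$ and $\ell=4$, the blocks are
$$
\Gamma^t=\rho_0I+\rho_1\mathbf 1\mathbf 1^\top+\tfrac{\rho_2}3\big(4I+2J^t-\mathbf 1\mathbf 1^\top\big)\in\mathbb R^{16\times16},
$$
where $J^0$ and $J^1$ are the adjacency matrices of the $4\times4$ rook's graph and the Shrikhande graph.

**Scope of the lower bound.** The theorems restrict the form of a prediction, and place no bound on running time. They do not cover procedures that use an ordering of the features, or a random input such as a simulated Gaussian vector or an empirical mean. Indeed, one Gaussian vector suffices to evaluate the limit in Appendix B. They also make no assertion about the recursion of Tiomoko et al. at $\Sigma=I$.

## 4. Application to Model Selection

A formula that replaces cross-validation should at least indicate whether the Lasso will work on a given set of features. In the worst case, formulas of fixed order do no better than a constant guess.

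**Corollary 1.** Let $\hat\varepsilon$ be a statistic of any fixed order, and let $\Lambda,\delta>0$. There is a regular sequence on which $|\hat\varepsilon-\varepsilon(\omega^\star)|\ge1/4-\delta$ with high probability. The same holds if the target is the infimum of the error over $\Lambda>0$. At each fixed $\Lambda$, the constant $1/4$ is within $1/4+o_{\mathbb P}(1)$ of the error on every regular sequence.

*Proof.* Decrease $\delta$ so that $\delta<1/4$ and $\Lambda\le1/\delta$. The statistic has one value on the two problems of Theorem 1. For each $n$, choose $\mathcal P^1_n$ if that value is at least $1/4$, and $\mathcal P^0_n$ otherwise. The last assertion holds because all subsequential limits of the error lie in $[0,1/2]$, by Proposition 1. ∎

In contrast, a held-out sample of size independent of $n$, $p$ and $k$ distinguishes the two problems of Theorem 1 with any prescribed confidence.

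## 5. Concluding Remarks

On regular Gaussian mixtures, statistics of order three determine the error of ridge classifiers. For the Lasso, no fixed order determines it even approximately, while every order tending to infinity does. It remains open how fast the order must grow with the accuracy, the condition number and $p/n$. We have not optimized these dependences in either direction.

---

# Appendix

Section A records the optimality conditions and the Gaussian tools. Section B identifies the limiting error. Section C proves Lemmas 1 and 2, and Sections D, E and F prove the three theorems.

## A. Optimality Conditions and Gaussian Tools

Let $A$ be the matrix with rows $y_ix_i^\top$. Then $A=\mathbf 1\mu^\top+Z\Sigma^{1/2}$ with $Z$ standard Gaussian, and $\|y-X^\top\omega\|=\|\mathbf 1-A\omega\|$. To each $\omega$ we associate
$$
\theta=\Sigma^{1/2}\omega,\quad u=\mu^\top\omega,\quad q=\|\theta\|,\quad L=\|\omega\|_1/\sqrt n,\quad b=\|\mathbf 1-A\omega\|/\sqrt n .
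$$
For a unit vector $r\in\mathbb R^n$, put $\gamma_r=\mathbf 1^\top r/\sqrt n\in[-1,1]$.

At a Lasso solution, $A^\top(\mathbf 1-A\omega)\in\Lambda\sqrt n\,\partial\|\omega\|_1$. The residual is nonzero, since $0\in\partial\|\omega\|_1$ forces $\omega=0$. Let $r$ be the normalized residual, and set $\hat\gamma=\gamma_r$ and $\hat\nu=\Lambda/b$. The optimality condition and its inner product with $\omega$ give
$$
\|A^\top r\|_\infty\le\hat\nu,\qquad 0<b+\hat\nu L=\hat\gamma\le1 .
\tag{3}
$$

Let $h\in\mathbb R^p$ and $h'\in\mathbb R^n$ be independent standard Gaussian vectors. Besides Gaussian concentration and the Gaussian Poincaré inequality, we use two comparison results.

**Min-max inequality** (Gordon, 1985; Thrampoulidis et al., 2015, Theorem 3(i)). For $\theta$ and $r$ ranging over compact sets, continuous $\psi$, and $c\in\mathbb R$,
$$
\mathbb P\Big(\min_\theta\max_r\,[r^\top Z\theta+\psi(\theta,r)]<c\Big)\le2\,\mathbb P\Big(\min_\theta\max_r\,[\|\theta\|h'^\top r+\|r\|h^\top\theta+\psi(\theta,r)]\le c\Big).
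$$
By transposition, the roles of $\theta$ and $r$ may be exchanged.

**Chevet's inequality** (Gordon, 1985). For compact $\Theta\subset\mathbb R^p$,
$$
\mathbb E\max_{\|r\|=1,\ \theta\in\Theta}r^\top Z\theta\le\mathbb E\max_{\theta\in\Theta}h^\top\theta+\sqrt n\max_{\theta\in\Theta}\|\theta\| .
$$

## B. Large-Dimensional Analysis of the Lasso

### B.1. An auxiliary function

Let $\mathcal K=\Sigma^{-1/2}[-1,1]^p$. For $\gamma\in\mathbb R$ and $\nu>0$, define
$$
\hat N(\gamma,\nu)=\frac1{\sqrt n}\operatorname{dist}\big(\gamma\sqrt n\,\Sigma^{-1/2}\mu+h,\ \nu\mathcal K\big)
=\max_{\|\theta\|\le1}\Big[\gamma u+\frac{h^\top\theta}{\sqrt n}-\nu L\Big].
$$
Put $D_n=\mathbb E\hat N^2$ and $N_n=\sqrt{D_n}$. By convex duality, with $g=\Sigma^{1/2}h$,
$$
D_n(\gamma,\nu)=\frac1n\,\mathbb E\max_w\big[2w^\top(\gamma\sqrt n\,\mu+g)-w^\top\Sigma w-2\nu\|w\|_1\big].
\tag{4}
$$

The function $N_n$ is convex, being an $L^2$ norm of nonnegative convex functions. It is even in $\gamma$ and nonincreasing in $\nu$. Along a regular sequence, $\hat N$ and $N_n$ are uniformly Lipschitz. Also, $\partial_\gamma D_n$ is uniformly Lipschitz in $\gamma$, because the squared distance to a convex set has a 2-Lipschitz gradient.

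Every subsequence therefore has a further subsequence along which $N_n\to N$ locally uniformly, with $D=N^2$ differentiable in $\gamma$. We assume this convergence for the rest of Section B. Since $\operatorname{Var}\hat N\le1/n$, we also have $\hat N\to N$ in probability, locally uniformly.

Finally, $D_n$ is within constant factors of $n^{-1}\sum_j\mathbb E(|\gamma\sqrt n\mu_j+g_j|-\nu)_+^2$, and this sum is smallest at $\gamma=0$. Hence $N>0$ everywhere, and $N(0,\nu)\to0$ as $\nu\to\infty$.

### B.2. Two uniform inequalities

**Lemma 3.** Fix $\gamma\in\mathbb R$ and $\nu,\eta>0$. With high probability, every $\omega\in\mathbb R^p$ satisfies
$$
b+\nu L\ge(1-\eta)\sqrt{(1-u)^2+q^2}+\gamma u-N(\gamma,\nu)\,q,
\tag{5}
$$
and every unit vector $r$ with $\|A^\top r\|_\infty\le\nu$ satisfies
$$
N(\gamma_r,\nu)\le\sqrt{1-\gamma_r^2}+\eta .
\tag{6}
$$

*Proof.* We have $\mathbf 1-A\omega=(1-u)\mathbf 1-Z\theta$. By homogeneity, (5) follows if
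$$
\|\alpha\mathbf 1-Z\theta\|/\sqrt n+\nu L-\gamma u+Nq\ge1-\eta
$$
for all $\|\theta\|\le1$ and $\alpha=\pm\sqrt{1-q^2}$. Write the norm as a maximum over unit vectors and apply the min-max inequality for each sign. After changing the sign of $h$, the expression becomes
$$
\|\alpha\mathbf 1+qh'\|/\sqrt n+\big[\nu L-\gamma u-h^\top\theta/\sqrt n+Nq\big].
$$
The first term is $1+o_{\mathbb P}(1)$ uniformly. The bracket is at least $(N-\hat N)q=o_{\mathbb P}(1)$. This proves (5).

For (6), consider
$$
\min_{\|r\|=1}\max_{\|\theta\|=1}\Big[\frac{r^\top A\omega}{\sqrt n}-\nu L+\sqrt{1-\gamma_r^2}-N(\gamma_r,\nu)\Big].
$$
The min-max inequality replaces the first term by $\gamma_ru+(h^\top\theta+h'^\top r)/\sqrt n$. Uniformly in $r$, we have $h'^\top r/\sqrt n\ge-\sqrt{1-\gamma_r^2}-o_{\mathbb P}(1)$. With high probability $\hat N(\cdot,\nu)>0$ on $[-1,1]$, and then the maximum defining $\hat N$ is attained on the sphere. The displayed min-max is therefore at least $-\eta$ with high probability. When $\|A^\top r\|_\infty\le\nu$, its first two terms have nonpositive sum, which gives (6). ∎

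### B.3. The limiting error

Consider the following system, in real unknowns $b,\nu_*>0$, $L,q\ge0$ and $\gamma_*,u$, with $(u,q)\ne(1,0)$:
$$
b\nu_*=\Lambda,\qquad \gamma_*=b+\nu_*L,\qquad \gamma_*^2+D(\gamma_*,\nu_*)\le1,
\tag{7}
$$
$$
b+\nu L\ge\sqrt{(1-u)^2+q^2}+\gamma u-N(\gamma,\nu)q\qquad\text{for all }\gamma\in\mathbb R,\ \nu>0 .
\tag{8}
$$

**Proposition 1.** The system has a solution, and all solutions share the same $(\gamma_*,\nu_*)$. Uniformly over Lasso solutions,
$$
\varepsilon(\omega^\star)\to Q\big(\partial_\gamma N(\gamma_*,\nu_*)\big)\le1/2\quad\text{in probability.}
$$

*Proof.* **Existence.** Choose $\nu_0$ with $N(0,\nu_0)\le1/4$. By (5) with $\gamma=0$ and $\eta=1/4$, with high probability
$$
b+\nu_0L\ge\tfrac12\sqrt{(1-u)^2+q^2}.
$$
At a Lasso solution, (3) gives $b\le1$ and $L\le b/\Lambda$, so $u$ and $q$ are bounded. Since $|u|\le Cq$, the right side is bounded away from zero, and hence so is $b$. Thus $(b,\hat\gamma,\hat\nu,L,u,q)$ stays in a compact subset of the domain of the system.

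Apply Lemma 3 to slowly growing finite sets exhausting the rational pairs $(\gamma,\nu)$, with $\eta\to0$ slowly. On the resulting events of high probability, every limit point of this tuple satisfies (7) and (8). For the inequality in (7), use (6) at rational $\nu>\nu_*$ and let $\nu\downarrow\nu_*$.

**Structure of a solution.** Whenever $\gamma^2+D(\gamma,\nu)\le1$, Cauchy–Schwarz gives $\sqrt{(1-u)^2+q^2}\ge\gamma(1-u)+N(\gamma,\nu)q$. Then (8) yields
$$
b+\nu L\ge\gamma .
\tag{9}
$$
At $(\gamma_*,\nu_*)$, this is an equality by (7). So both Cauchy–Schwarz and (8) are equalities there. Writing $N_*=N(\gamma_*,\nu_*)>0$, we obtain
$$
\gamma_*^2+N_*^2=1,\qquad q>0,\qquad (1-u)N_*=\gamma_*q .
\tag{10}
$$
Moreover, $(\gamma_*,\nu_*)$ minimizes $\nu L-\gamma u+qN(\gamma,\nu)$. Hence $u/q=\partial_\gamma N(\gamma_*,\nu_*)$. This is nonnegative because $\gamma_*>0$ and $N$ is even and convex in $\gamma$.

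**Uniqueness.** Take two solutions, one of them primed. Apply (9) for each at the pair $(\gamma_*,\nu_*)$ of the other. This gives
$$
b'(b-b')\ge\Lambda(L'-L),\qquad b(b'-b)\ge\Lambda(L-L').
$$
Adding shows $b=b'$, and then $L=L'$. So $(\gamma_*,\nu_*)$ is unique, and all limit points have the same ratio $u/q$. ∎

## C. Properties of the Construction

### C.1. Proof of Lemma 1

Put
$$
a_v=\frac{\sum_{e\in E(v)}|z_e|}{\sqrt{\ell-1}},\qquad a'_v=a_v-\frac{2\min_{e\in E(v)}|z_e|}{\sqrt{\ell-1}},\qquad \pi_v=\prod_{e\in E(v)}\operatorname{sign}z_e .
$$
The maximum of $\xi_{v,s}$ over the admissible $s$ is $a_v$ if $\pi_v=c^t_v$, and $a'_v$ otherwise. Since $\ell\ge4$, we have $a'_v>0$ almost surely, so $\vartheta_0>0$. With $\alpha_v=\frac12(1\{a_v\le x\}+1\{a'_v\le x\})$,
$$
1\{Y^t\le x\}=\prod_v\Big(\alpha_v-\tfrac12c^t_v\pi_v\,1\{a'_v\le x<a_v\}\Big).
$$

Expand the product and average over the signs of the $z_e$, given their absolute values. The product $\prod_{v\in U}\pi_v$ has mean zero unless no edge leaves $U$. Only $U=\emptyset$ and $U=[\ell]$ remain, and for both the product is one. As $\ell$ is even,
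$$
\mathbb P(Y^t\le x)=\mathbb E\prod_v\alpha_v+(-1)^t2^{-\ell}\,\mathbb P\big(\max_va'_v\le x<\min_va_v\big).
$$
Integrating the difference of the two distribution functions gives
$$
\vartheta_1-\vartheta_0=2^{1-\ell}\,\mathbb E\big(\min_va_v-\max_va'_v\big)_+ .
$$
This is positive, because the integrand is positive when all $|z_e|$ are close to one. ∎

### C.2. Proof of Lemma 2

It suffices to find a nonempty relation $i\sim i'$ between $k$-tuples of coordinates of the two problems with three properties.

(a) The arrays (1) agree on related tuples.

(b) The relation is preserved by reindexing.

(c) If $i\sim i'$, there is a permutation $\sigma$ of $[p]$ such that $(i_1,\dots,i_{k-1},j)\sim(i'_1,\dots,i'_{k-1},\sigma(j))$ for all $j$.

Indeed, the arrays that agree on related tuples are then closed under the three operations, so they include all of $\mathcal T_k$.

Pair each block of $\mathcal P^0_n$ with a distinct block of $\mathcal P^1_n$ of the opposite type. Paired blocks carry the same mean.

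Call an assignment $f$ of signs to the edges a *flip with defect $w$* if $\prod_{e\in E(v)}f_e=c^0_vc^1_v$ for every $v\ne w$. The all-plus assignment is a flip with defect $1$. Changing the sign of the edge $ww'$ moves a defect from $w$ to $w'$. Away from the defect, the map $(v,s)\mapsto(v,(s_ef_e)_e)$ is a bijection from $\mathcal A^t$ to $\mathcal A^{1-t}$. It preserves covariances, since it amounts to replacing $z_e$ by $f_ez_e$.

A coordinate $(j_1,\dots,j_R)$ *occupies* one vertex in each factor of its block. Declare $i\sim i'$ if one can choose a flip in each factor of each block so that no entry of $i$ occupies a defect, and the flips send each entry of $i$ to the corresponding entry of $i'$ in the paired block. This relation is nonempty and satisfies (a) and (b).

For (c), consider one factor, with flip $f$ and defect $w$. The entries $i_1,\dots,i_{k-1}$ occupy at most $\ell-2$ of its vertices, so some $w'\ne w$ is unoccupied. Let $f'$ be $f$ with the edge $ww'$ changed. It acts like $f$ at all occupied vertices and has defect $w'$.

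Using $f'$ at $w$ and $f$ elsewhere gives a bijection $\mathcal A^t\to\mathcal A^{1-t}$. Let $\sigma$ be the product of these bijections on each block. For a given $j$, choose $f'$ in the factors where $j$ occupies the defect of $f$, and $f$ in all others. These flips witness (c). ∎

## D. Proof of Theorem 1

### D.1. Parameters and two uniform estimates

Take $\beta=1$, $R\ge4$ and $\rho=(1/R,\ 1/2-1/R,\ 1/2)$. Then $\Gamma^t$ has unit diagonal and $\Gamma^t\succeq\frac14\mathbf 1\mathbf 1^\top$. In this section, constants may depend on $k$ but not on $R$. We fix $R$ large and then let $n\to\infty$.

Let $W_t=\mathbb E\max_jg_j$ for a block of type $t$. The maximum of $\xi^{(1)}_{j_1}+\dots+\xi^{(R)}_{j_R}$ is a sum of $R$ copies of $Y^t$. Also, $R^{-1/2}\,\mathbb E\max_j|z'_j|\le\sqrt{2\log(2m)}$. Therefore
$$
W_t=\vartheta_t\sqrt{R/2}+O(1).
$$
Set $W=W_1$, $\Delta=W_1-W_0$ and $M=W^{3/4}$. By Lemma 1, $W\to\infty$ as $R\to\infty$, and $\Delta\ge cW$ for large $R$.

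The variables $\max_jg_j$ and $\max_j(-g_j)$ both have mean $W_t$ and variance at most one. Hence $\mathbb E\|g\|_\infty\le W_t+1$ for a block of type $t$.

Write $G=Z\Sigma^{1/2}$, so that $A^\top r=\gamma_r\sqrt n\,\mu+G^\top r$. Let $G_a$ denote the columns of block $a$.

**Lemma 4.** With high probability, for every unit $r\in\mathbb R^n$ and every set $\mathcal J$ of blocks of type 0,
$$
\max_{j\text{ of type }1}(G^\top r)_j\ge W-2,
\tag{11}
$$
$$
\sum_{a\in\mathcal J}\|G_a^\top r\|_\infty\le|\mathcal J|(W_0+1)+3\sqrt{n|\mathcal J|}.
\tag{12}
$$

*Proof.* Let $\omega$ range over the sums of one standard basis vector from each block of type 1. Every corresponding $\theta$ has norm $\sqrt n$. The min-max inequality compares $\min_r\max_\theta r^\top Z\theta$ with
$$
\max_\theta h^\top\theta-\sqrt n\|h'\|=n\big(W-1+o_{\mathbb P}(1)\big),
$$
where we used the law of large numbers. So, for every $r$, the $n$ block maxima have average at least $W-2$. This gives (11).

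For (12), use sums of one signed basis vector from each block of $\mathcal J$. By Chevet's inequality, the maximum over $r$ of the left side has mean at most $|\mathcal J|(W_0+1)+\sqrt{n|\mathcal J|}$. It is $\sqrt{|\mathcal J|}$-Lipschitz in $Z$, so it exceeds its mean by $2\sqrt{n|\mathcal J|}$ with probability at most $e^{-2n}$. A union bound over the $2^n$ sets concludes. ∎

### D.2. Failure on $\mathcal P^0_n$

Let $\omega\ne0$ be a stationary point of any objective in the theorem. Then some unit $r$ makes $A^\top r$ a positive multiple of an element of $\partial\|\omega\|_1$. In particular, $|(A^\top r)_j|=\|A^\top r\|_\infty$ on the support of $\omega$.

The blocks of type 1 have mean zero, so (11) gives $\|A^\top r\|_\infty\ge W-2$. Let $\mathcal J$ be the set of blocks of type 0 that meet the support. Each $a\in\mathcal J$ has $\|G_a^\top r\|_\infty\ge W-2-M$. By (12),
$$
\sqrt{|\mathcal J|/n}\le\frac3{\Delta-M-3}.
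$$
Since $q^2\ge\frac14\sum_a(\mathbf 1^\top\omega_a)^2$, Cauchy–Schwarz gives
$$
|u|=\frac M{\sqrt n}\Big|\sum_{a\in\mathcal J}\mathbf 1^\top\omega_a\Big|\le2Mq\sqrt{|\mathcal J|/n}\le\frac{6M}{\Delta-M-3}\,q=O(W^{-1/4})\,q .
$$
For large $R$, this implies $|\varepsilon(\omega)-1/2|\le\delta$. The case $\omega=0$ is immediate.

### D.3. Success on $\mathcal P^1_n$

Here $N_n=N$ does not depend on $n$. Set $\nu=W+1+\log W$. We first show that $N(0,\nu)\le1/W$.

For one block, let $f$ be the distance from a standard Gaussian vector to $\nu(\Gamma^t)^{-1/2}[-1,1]^{m^R}$. It is 1-Lipschitz. It is nonzero with probability
$$
\pi=\mathbb P(\|g\|_\infty>\nu)\le e^{-(\log W)^2/2}.
$$
Poincaré's inequality gives $\operatorname{Var}f\le\pi$, and Cauchy–Schwarz gives $(\mathbb Ef)^2\le\pi\,\mathbb Ef^2$. Hence $\mathbb Ef^2\le\pi/(1-\pi)$. Since $D(0,\nu)$ is the sum of these second moments over the two types, the claim holds for large $R$.

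Write $S=\sqrt{(1-u)^2+q^2}$. By (5) with $\gamma=0$ and $\eta=1/W$, with high probability every $\omega$ satisfies
$$
b+\nu L\ge(1-2/W)\,S .
\tag{13}
$$

Now take a Lasso solution with $0<\Lambda\le W/2$. From (3) and (11), $\hat\nu\ge\hat\gamma M+W-2$. Substituting in (3) gives $0<b+(W-2)L\le\hat\gamma(1-ML)$. Consequently
$$
b+(W-2)L\le1-ML,\qquad L\le\frac1{W-2},\qquad b=\frac\Lambda{\hat\nu}\le\frac23 .
\tag{14}
$$

We also have $u\le ML$, because $\|\mu^1\|_\infty=M/\sqrt n$. Together with (13) and (14), this yields
$$
1-ML\le1-u\le S\le1-ML+\kappa,\qquad \kappa=C\,\frac{\log W}W .
$$
Thus $u\ge ML-\kappa$ and $q^2=S^2-(1-u)^2\le3\kappa$.

Finally, $ML=O(W^{-1/4})$, so (13) and (14) give
$$
\nu L\ge(1-2/W)(1-ML)-2/3\ge1/4
$$
for large $R$. Therefore $ML\ge W^{-1/4}/5$, and
$$
\frac uq\ge c\,\frac{W^{1/4}}{\sqrt{\log W}} .
$$
For large $R$, the error is at most $\delta$, and $W/2\ge1/\delta$. The events used do not depend on $\Lambda$. With Lemma 2, this proves Theorem 1. ∎

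## E. Proof of Theorem 2

Take $R=1$, and let $\zeta=(\beta,M,\Lambda,\rho)\in(0,\infty)^6$. For $g\sim\mathcal N(0,\Gamma^t)$, define
$$
d_t(x,\nu)=\mathbb E\max_{w\in\mathbb R^m}\big[2w^\top(x\mathbf 1+g)-w^\top\Gamma^tw-2\nu\|w\|_1\big].
$$
By (4), the function $D_n$ of $\mathcal P^t_n$ converges to
$$
D^t(\gamma,\nu)=\beta\,[\,d_t(\gamma M,\nu)+d_{1-t}(0,\nu)\,].
$$
By Proposition 1, the error converges to $Q(e_t(\zeta))$, where $e_t=\partial_\gamma\sqrt{D^t}(\gamma_*,\nu_*)$. We show that $e_1-e_0$ is real-analytic and not identically zero.

### E.1. Analyticity

Drop the index $t$. Suppose that the maximizer $w$ in the definition of $d$ has support $U$ and signs $s$. Its optimality condition is
$$
x\mathbf 1+g=\Gamma w+\nu(s,a),\qquad a\in[-1,1]^{U^c},
$$
and the maximum equals $w^\top\Gamma w$. The change of variables from $(w_U,a)$ to $g$ has Jacobian $\nu^{|U^c|}\det\Gamma_{UU}$. With $\phi_\Gamma$ the density of $g$,
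$$
d(x,\nu)=\sum_{U,s}\nu^{|U^c|}\det\Gamma_{UU}\int w^\top\Gamma w\ \phi_\Gamma\big(\Gamma w+\nu(s,a)-x\mathbf 1\big)\,dw_U\,da .
$$
Each integral is over a fixed orthant times a cube. For complex $(x,\nu,\rho)$ near a real point, the integrand is holomorphic and bounded by $Ce^{-c\|w\|^2}$. Hence $d$, and therefore $D$, is analytic.

Near a solution of (7)–(8), the equation $\gamma^2+D(\gamma,\nu)=1$ defines an analytic function $\gamma=\Phi(\nu;\zeta)$, because $2\gamma+\partial_\gamma D\ge2\gamma>0$. This function is concave in $\nu$, since its graph is part of the upper boundary of the convex set $\{\gamma^2+D\le1\}$.

By (10) and the minimizing property stated after it, at $(\gamma_*,\nu_*)$ we have
$$
q=\frac N{\gamma_*+N\partial_\gamma N},\qquad u=q\,\partial_\gamma N,\qquad L=-q\,\partial_\nu N=\Phi'(\nu_*).
\tag{15}
$$
Thus $\nu_*$ is a root of
$$
\Phi(\nu)-\nu\Phi'(\nu)-\Lambda/\nu=0 .
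\tag{16}
$$

Conversely, a root of (16) defines a solution through (15), with $b=\Lambda/\nu_*$ and $\gamma_*=\Phi(\nu_*)$. Indeed, (7) holds, and (8) is an equality at $(\gamma_*,\nu_*)$. That point is a critical point of the convex function $\nu L-\gamma u+qN(\gamma,\nu)$, so (8) holds everywhere.

The $\nu$-derivative of the left side of (16) is $-\nu\Phi''+\Lambda/\nu^2>0$. By the implicit function theorem and the uniqueness in Proposition 1, $(\gamma_*,\nu_*)$ is analytic in $\zeta$. So is $e_t$.

### E.2. The two limits differ

At $\beta=0$, we have $\Phi\equiv1$, and (16) has the simple root $\nu=\Lambda$. The same implicit function argument shows that $(\gamma_*,\nu_*)\to(1,\Lambda)$ as $\beta\downarrow0$. Hence
$$
\beta^{-1/2}e_t\ \longrightarrow\ M\,\partial_x\sqrt{d_t(x,\Lambda)+d_{1-t}(0,\Lambda)}\ \Big|_{x=M}.
$$

Suppose that $e_0\equiv e_1$. The two square roots then have equal derivatives for $x>0$, and they agree at $x=0$. Therefore
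$$
d_0(x,\nu)-d_0(0,\nu)=d_1(x,\nu)-d_1(0,\nu)\qquad\text{for all }x,\nu>0\text{ and all }\rho .
$$
Put $x=\nu$ and let $\nu\to\infty$. Then $d_t(0,\nu)\to0$. In $d_t(\nu,\nu)$, the terms involving $\nu$ sum to $-4\nu\sum_j(w_j)_-$. By dominated convergence,
$$
V_t=\mathbb E\max_{w\ge0}\big[2w^\top g-w^\top\Gamma^tw\big]
$$
must be the same for both types, for every $\rho$.

Take $\rho=(s^4,1,s^2)$ with $s\downarrow0$. For $w\ge0$,
$$
(\mathbf 1^\top w)^2\le w^\top\Gamma^tw\le(1+s^2+s^4)(\mathbf 1^\top w)^2 .
$$
Also, $\max_jg_j=z_0+sY^t+O(s^2)$ in $L^2$. It follows that
$$
V_t=\mathbb E(z_0+sY^t)_+^2+O(s^2)=\tfrac12+s\sqrt{2/\pi}\,\vartheta_t+O(s^2),
$$
which contradicts Lemma 1.

### E.3. Conclusion

Fix a point where $e_1\ne e_0$, and vary only $\beta$. The zeros of $e_1-e_0$ on this line form a discrete set. For any $\beta$ outside it, $e_1-e_0$ is a nonzero analytic function of $(M,\Lambda,\rho)$, so it vanishes on no open set.

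We may therefore choose a point where it is nonzero and
$$
\|\Sigma-I\|\le|\rho_0-1|+m(\rho_1+\rho_2)\le\delta .
$$
With $M$ and $\rho$ fixed at this point, the zeros in $\Lambda$ are again discrete. Since $c_0=2m\beta$, Lemma 2 completes the proof. ∎

## F. Proof of Theorem 3

By Section B.1 and Proposition 1, applied along subsequences, it suffices to show that the functions $D_n$ of the two sequences differ by $o(1)$ at each point. This follows from the next lemma.

**Lemma 5.** Fix $\gamma$, $\nu$, $\eta>0$, and upper bounds on $p/n$, $\|\mu\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$. There is a statistic $\tilde D$ of some finite order such that
$$
D_n(\gamma,\nu)-C\eta\le\tilde D\le D_n(\gamma,\nu)
$$
for all problems obeying these bounds. The constant $C$ does not depend on $\eta$.

*Proof.* The maximizer in (4) is
$$
w^*=\Sigma^{-1/2}(I-\operatorname{Proj}_{\nu\mathcal K})\big(\gamma\sqrt n\,\Sigma^{-1/2}\mu+h\big).
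$$
Each coordinate is a $C_0$-Lipschitz function of $h$, where $C_0$ bounds $\|\Sigma^{-1/2}\|$, and $\mathbb E\|w^*\|^2\le Cn$. We replace both $w^*$ and the absolute value by polynomials.

**Step 1: removing large means.** Let $v_j$ be $\mathbb Ew^*_j$ soft-thresholded at level $T=C_0^2/\eta$, and put $f_j=w^*_j-v_j$. Then $f_j$ belongs to the class $\mathcal F$ of $C_0$-Lipschitz functions with $|\mathbb Ef|\le T$. This class is uniformly sub-Gaussian in all dimensions. We claim that
$$
\mathbb E|w^*_j|\ge|v_j|+\mathbb E|f_j|-\eta .
\tag{17}
$$
This is clear if $v_j=0$. If $v_j>0$, then $\mathbb Ef_j=T$ and $\mathbb E|w^*_j|\ge v_j+T$, while $\mathbb E|f_j|\le T+\operatorname{Var}(f_j)/(2T)$. The case $v_j<0$ is symmetric.

**Step 2: a convex polynomial majorant.** We construct a convex polynomial $P$ such that
$$
P(x)\ge|x|\ \text{ on }\mathbb R,\qquad \mathbb EP(f)\le\mathbb E|f|+2\eta\ \text{ for }f\in\mathcal F .
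\tag{18}
$$
Convolve $|x|$ with the probability density proportional to $(\sin(cx)/x)^4$. For large $c$, the result $\varphi$ satisfies $|x|\le\varphi(x)\le|x|+\eta$. Its second derivative is twice the density. Hence $\varphi''(x)=\int\cos(sx)\,\varsigma(ds)$ for a finite positive measure $\varsigma$ with compact support.

Replace the cosine by its Taylor polynomial of degree $4J$, which majorizes it. Integrate twice, keeping the value and derivative of $\varphi$ at zero. This gives a polynomial $P$ with $P''\ge\varphi''\ge0$ and
$$
0\le P(x)-\varphi(x)\le\frac{(C_\eta|x|)^{4J+4}}{(4J+4)!}.
$$
By sub-Gaussianity, (18) holds for large $J$. Let $a=\deg P$.

**Step 3: approximation by polynomials of bounded degree.** We show that each $f\in\mathcal F$ can be approximated in $L^a$, to any accuracy, by a polynomial whose degree $d$ depends neither on $f$ nor on $p$. The argument uses analyticity of the noise semigroup, in the spirit of Mendel and Naor (2014).

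Let $T_z$ multiply the $j$-th Hermite component by $z^j$. Let $\tilde h$ be an independent copy of $h$. The $s$-derivative of $f(h\cos s+\tilde h\sin s)$ is conditionally Gaussian with variance at most $C_0^2$. Hence $\|f-T_{\cos s}f\|_a\le C_aC_0\,s$. Fix $s>0$ small and put $x=\cos s$.

By complex hypercontractivity, $T_z$ is a contraction of $L^a$, in every dimension, for $z$ in the lens
$$
\Omega=\Big\{z:\ \Big|z\pm i\frac{a-2}{2\sqrt{a-1}}\Big|<\frac a{2\sqrt{a-1}}\ \text{ for both signs}\Big\}\supset(-1,1);
$$
see Eskenazis and Ivanisvili (2018, Proposition 14).

Let $\psi$ have norm one in the dual of $L^a$ and annihilate all polynomials of degree at most $d$. The function $z\mapsto\mathbb E[\psi\,T_zf]$ is holomorphic on $\Omega$, is bounded by $\|f\|_a$, and vanishes to order at least $d$ at zero. Map $\Omega$ conformally onto the unit disc, fixing zero. The Schwarz lemma bounds the value at $x$ by $\chi^d\|f\|_a$, where $\chi<1$ depends only on $x$ and $a$. By Hahn–Banach, $T_xf$ is within $\chi^d\|f\|_a$ of the polynomials of degree at most $d$. This proves the claim.

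**Step 4: a concave program of bounded order.** Define
$$
\tilde D=\sup\ \frac1n\,\mathbb E\Big[2w^\top(\gamma\sqrt n\,\mu+g)-w^\top\Sigma w-2\nu\sum_j\big(|v_j|+P(\tilde f_j(g))\big)\Big],\qquad w=v+\tilde f(g).
$$
The supremum is over $v\in\mathbb R^p$ and polynomials $\tilde f_j$ of degree at most $d$. Since $P(x)\ge|x|$, we have $\tilde D\le D_n$.

For the lower bound, take $v$ from Step 1 and approximate each $f_j$ by Step 3. Polynomials in $h$ are polynomials in $g$ of the same degree. For large $d$, Hölder's inequality shows that replacing $f$ by $\tilde f$ changes the objective by at most $\eta$. With (17) and (18), this gives $\tilde D\ge D_n-C\eta$.

It remains to see that $\tilde D$ has finite order. The objective is a finite concave function of $v$ and of the coefficient arrays of $\tilde f$, which have at most $d+1$ indices. By Wick's formula, each joint moment of $g$ is a polynomial in entries of $\Sigma$. Hence the objective and a supergradient, taken with $\operatorname{sign}0=0$, are computed by the operations of Section 2.2 with at most $ad+2$ indices.

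Run normalized supergradient ascent from zero, with step $1/j$ at iteration $j$, stopping if the supergradient vanishes. For any finite concave function, the supremum of its values along these iterates equals its global supremum (Polyak, 1967). All iterates belong to $\mathcal T_{ad+2}$, and a countable supremum is an entrywise map. So $\tilde D$ is a statistic of order $ad+2$. ∎

Since $k_n\to\infty$, the statistic $\tilde D$ eventually agrees on the two sequences. Their values of $D_n(\gamma,\nu)$ then differ by at most $C\eta$. As $\eta$ is arbitrary, Theorem 3 follows. ∎
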